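# The Price of Per-Flow Value Functions in Coupled Queueing Systems, with Applications to Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many delay-aware schedulers give each flow a weight that depends on its own queue and then solve a network utility maximization (NUM) problem. This amounts to approximating the relative value function by a sum of *per-flow value functions*. We bound what this architecture can achieve when the weights are arbitrary nondecreasing functions and the NUM problem is solved exactly. The setting is the large-delay limit of the tradeoff between power and average backlog for $K$ queues. Arrivals are independent and bounded with equal variances, and the power function is convex with a positive definite Hessian at the arrival rates.

If the diagonal entries of the Hessian are comparable, then for any coupling no choice of weights reduces the excess power by more than a factor $O(\log K)$, relative to flows that set their rates independently. If the Hessian is permutation invariant with normalized off-diagonal entry $\rho\ge0$, the factor is at most $2$, and the best per-flow tradeoff constant is $\Theta(\min\{K,1/(1-\rho)\})$ times the optimal one. In $K$-pair Rayleigh networks with strong interference and suitable high rates, every per-flow policy needs $(1-\epsilon)K$ times the optimal excess power, or $\sqrt{(1-\epsilon)K}$ times the optimal delay. An explicit policy that uses two network-wide averages attains this gain.

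## I. Introduction

Delay-aware power control is an average cost Markov decision process whose state is the vector of all queue lengths. Interference couples the flows, so the Bellman equation does not decompose, and its size is exponential in the number $K$ of flows. A standard remedy [2] replaces the relative value function by a sum $\sum_kJ_k(Q_k)$. Each decision then becomes a static NUM problem in which flow $k$ has weight $J_k'(Q_k)$.

Zhang, Cui, Lau and Liu [1] obtain the $J_k$ from per-flow fluid models, extending the single-queue approach of [3]. They study the approximation error by perturbation around a decoupled system, and a related analysis for device-to-device networks appears in [4]. MaxWeight [5], its variants with power-law weights [6], and drift-plus-penalty rules with offsets [7] have the same form and differ in the weight function.

There is good evidence in favor of this architecture. Under complete resource pooling, MaxWeight minimizes the workload in heavy traffic [6]. Berry and Gallager [8] showed that the power in excess of the minimum is at least of order $1/(\text{delay})^2$. Neely [9] extended this bound to several users and met it up to logarithms, using per-flow weights augmented by virtual queues. These tradeoff results identify the exponent, and leave open how the constant depends on the coupling.

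The lower bounds that we know concern particular rules, such as the finite-time bound for MaxWeight in [10]. The estimates of Jackson and Lacker [11] bound from above the loss of controllers that see only their own state. None of these results says how good the *best* per-flow value functions can be. This paper addresses that question, which raises three difficulties.

- **Challenges due to Arbitrary Weights:** The weights may be discontinuous, may differ between flows, and may be tuned to the network and to the delay target. The resulting queue process is not reversible in general, and its stationary law is unknown.
- **Challenges due to the NUM Step:** Each weight is local, but the NUM problem makes every rate depend on every queue. A lower bound therefore cannot rest on a lack of information.
- **Challenges due to the Physical Layer:** In an interference network the NUM problem is not convex, and the power function has no closed form.

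We pass to a limit in which every per-flow policy satisfies exact balance laws. Theorem 1 then shows, for arbitrary coupling among flows with comparable diagonal Hessian entries, that per-flow policies gain at most $O(\log K)$ over independent rate control. Theorem 2 gives a policy that can gain a factor $K$. Theorem 3 determines the price of the architecture in symmetric networks, up to a universal factor in general and exactly at the two extremes of coupling. Theorem 4 shows that the factor $K$ is approached in the interference model of [1]. All statements concern large delays in a fixed network.

The link between control energy and Fisher information is classical; see for example [12]. Theorem 1 uses Stein's exchangeable pairs [13]. Inequality (8) is a form of the nonnegativity of entropy production [14]. To our knowledge, the use of these tools to bound a class of schedulers is new.

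## II. System Model and Problem Formulation

This section describes the queueing system, the classes of policies to be compared, and the wireless example.

### A. Coupled Queueing System

There are $K\ge2$ flows. In epoch $t$ the controller chooses a rate vector $r(t)$ and spends power $P(r(t))$. The queues evolve as

$$Q(t+1)=Q(t)-r(t)+A(t),\qquad 0\le r(t)\le Q(t).\tag{1}$$

**Assumption 1 (Arrivals).** The $A_k(t)$ are nonnegative, bounded, independent over $k$ and $t$, and identically distributed over $t$. They have means $\lambda_k>0$ and a common variance $\sigma^2>0$.

**Assumption 2 (Power Function).** The function $P:\mathbb R_+^K\to[0,\infty]$ is convex and nondecreasing. For some vector $\mu$ and some positive definite matrix $M$,

$$P(\lambda+u)=P(\lambda)+\mu\cdot u+\tfrac12u^TMu+o(|u|^2)\quad\text{as }u\to0 .$$

The off-diagonal entries of $M$ measure the coupling and need not be small. We write $N=M^{-1}$ and let $\mathbf 1$ be the all-ones vector. The NUM problem with weight vector $\eta$ is

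$$\max_{r\ge0}\ \eta\cdot r-P(r).\tag{2}$$

Let $r$ solve (2). For a convex function, a second order expansion is equivalent to differentiability of the subdifferential [15]. Hence $r\to\lambda$ if and only if $\eta\to\mu$, and in that limit

$$\eta-\mu=M(r-\lambda)+o(|r-\lambda|).\tag{3}$$

### B. Control Policies and Problem Formulation

A policy $\Omega$ chooses $r(t)$ as a function of the earlier arrivals and of a random seed independent of all arrivals. The seed includes $Q(0)$, which has finite mean. The class of all policies is denoted by $\mathrm{opt}$.

**Definition 1 (Per-Flow Policy).** A policy belongs to the class $\mathrm{pf}$ if there are nondecreasing functions $w_1,\dots,w_K$ with the following property. Whenever $r_k<Q_k$ for all $k$, the vector $r$ solves (2) for some $\eta$ with

$$w_k\big((Q_k-r_k)-\big)\le\eta_k\le w_k(Q_k+)\quad\text{for all }k.$$

Here the signs denote one-sided limits.

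The definition includes the NUM rule with weights $w_k(Q_k)$, whether $r\le Q$ is imposed inside the maximization or afterwards. It includes exact one-step lookahead with any convex approximation $\sum_kJ_k(Q_k)$. In particular, it includes the policy of [1] when its NUM problem is solved globally.

**Definition 2 (Own-Queue Policy).** A policy belongs to the class $\mathrm{own}$ if each $r_k$ depends only on the arrivals of flow $k$ and on a private seed. The physical layer still delivers the requested rates at power $P(r)$.

The average backlog per flow and the excess power of a policy are

$$q(\Omega)=\limsup_{T\to\infty}\frac1{KT}\sum_{t<T}\sum_k\mathbb E\,Q_k(t),\qquad \delta(\Omega)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,P(r(t))-P(\lambda).$$

By Little's law, $q(\Omega)$ is proportional to the average delay of the traffic.

**Problem 1 (Power–Delay Tradeoff of a Class).** For a class $\mathcal C$, let
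$$\Delta_{\mathcal C}(q)=\inf\{\delta(\Omega):\Omega\in\mathcal C,\ q(\Omega)\le q\}.$$
Determine

$$\underline C_{\mathcal C}=\liminf_{q\to\infty}\frac{q^2\Delta_{\mathcal C}(q)}{\kappa\sigma^4},\qquad \overline C_{\mathcal C}=\limsup_{q\to\infty}\frac{q^2\Delta_{\mathcal C}(q)}{\kappa\sigma^4}.$$

Here $\kappa=2\alpha^3/27\approx0.947$, where $-\alpha\approx-2.338$ is the first zero of the Airy function. The weights in $\Delta_{\mathrm{pf}}(q)$ may be chosen anew for each $q$. Our bounds are invariant under a change of the data unit, so we take $\sigma=1$ in all lemmas and proofs.

### C. Application Example: $K$-Pair Interference Networks

In the model of [1], transmitter $j$ reaches receiver $k$ with power gain $L_{kj}|H_{kj}|^2$. The $H_{kj}$ are independent $\mathcal{CN}(0,1)$ variables that change many times per epoch. With transmit powers $\mathsf p=\mathsf p(H)$, pair $k$ obtains the rate $\mathbb E\,R_k$, where

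$$R_k(\mathsf p,H)=\log\Big(1+\frac{L_{kk}|H_{kk}|^2\mathsf p_k}{1+\sum_{j\ne k}L_{kj}|H_{kj}|^2\mathsf p_j}\Big).$$

Let $P(r)$ be the infimum of the average total power over allocations that deliver at least $r$, with time sharing allowed. This function is finite, convex and nondecreasing. For positive weights, the value of (2) is

$$\Phi(\eta)=\mathbb E\max_{\mathsf p\ge0}\sum_k\big(\eta_kR_k(\mathsf p,H)-\mathsf p_k\big).\tag{4}$$

## III. Performance Limits of Per-Flow Value Functions

We first describe the limits of policies whose excess power has the optimal order. We then treat general networks and specialize to symmetric ones.

### A. The Limit System and Its Balance Laws

**Lemma 1 (Limit System).** Let $D_n\to\infty$, $q(\Omega_n)=O(D_n)$ and $\delta(\Omega_n)=O(D_n^{-2})$. There are horizons $T_n$ with $T_n/D_n^2\to\infty$ for which the following holds. At a uniformly random epoch $t<T_n$, the pair $\big(Q/D_n,\ D_n(r-\lambda)\big)$ converges in law along a subsequence to a pair $(x,v)$ with

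$$\frac1K\sum_k\mathbb E\,x_k\le\liminf_n\frac{q(\Omega_n)}{D_n},\qquad \frac12\mathbb E\,v^TMv\le\liminf_nD_n^2\,\delta(\Omega_n).\tag{5}$$

For every unit vector $\ell\ge0$,

$$\mathbb E(\ell\cdot v)^2\,\big(\mathbb E\,\ell\cdot x\big)^2\ge2\kappa.\tag{6}$$

If the $\Omega_n$ are per-flow policies, then $y=Mv$ satisfies $y_k=\hat w_k(x_k)$ almost surely, for some nondecreasing functions $\hat w_k$.

**Lemma 2 (Balance Laws).** Let $(x,v)$ be such a limit of per-flow policies. Each $x_k$ has a bounded continuous density $p_k$, and for every bounded nondecreasing $g$,

$$\mathbb E[g(x_k)v_k]=\frac12\int p_k\,dg.\tag{7}$$

Moreover,

$$\mathbb E|v|^2\ge\sum_kN_{kk}\,\mathbb E[y_kv_k].\tag{8}$$

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

### B. General Networks

Let $\nu=\operatorname{tr}M/(K\max_kM_{kk})$. This ratio equals $1$ when the diagonal entries agree, and it does not involve the coupling terms.

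**Theorem 1 (Per-Flow Policies versus Own-Queue Policies).** There is a universal constant $c>0$ such that, under Assumptions 1 and 2,

$$\overline C_{\mathrm{own}}\le\operatorname{tr}M,\qquad \underline C_{\mathrm{pf}}\ge\frac{c\,\nu^2}{\log K}\operatorname{tr}M .$$

*Proof.* See Appendix B for the lower bound and Appendix C for the upper bound. ∎

Other policies can gain much more. Let $m_\perp$ be the maximum of $u^TMu$ over unit vectors $u\perp\mathbf 1$.

**Theorem 2 (Gain from Pooling).** Under Assumptions 1 and 2,

$$\overline C_{\mathrm{opt}}\le\Big[\Big(\frac{\mathbf 1^TM\mathbf 1}{K^2}\Big)^{1/4}+4\,(Km_\perp)^{1/4}\Big]^4.\tag{9}$$

The bound is achieved by policies in which each flow keeps one virtual queue and learns two network-wide averages per epoch.

*Proof.* See Appendix C. ∎

**Remark 1 (Interpretation of Theorems 1 and 2).** Suppose that $M$ is close to $\mathbf 1\mathbf 1^T$, so that power depends mainly on the sum rate. Then (9) is close to $1$, while $\underline C_{\mathrm{pf}}$ is at least of order $K/\log K$. A good value function is then strongly curved in the direction $\mathbf 1$ and nearly flat in the others. A sum $\sum_kJ_k(Q_k)$ has the same curvature along every vector with entries $\pm1$. By (7), the excess power is proportional to the mean total curvature, so the unnecessary curvature has to be paid for.

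### C. Symmetric Networks

For a permutation invariant Hessian the logarithm disappears.

**Theorem 3 (Price of Per-Flow Value Functions).** Let Assumptions 1 and 2 hold with $M=m[(1-\rho)I+\rho\mathbf 1\mathbf 1^T]$ and $0\le\rho<1$. Put $K_\rho=\rho+K(1-\rho)$. Then

$$m\max\{1+(K-1)\rho,\ K_\rho\}\le\underline C_{\mathrm{pf}}\le mK,\tag{10}$$

$$mK_\rho\le\underline C_{\mathrm{opt}}\le\overline C_{\mathrm{opt}}\le625\,mK_\rho.\tag{11}$$

Consequently:

1. $\underline C_{\mathrm{pf}}\ge m(K+1)/2>\overline C_{\mathrm{own}}/2$.
2. The ratio $\underline C_{\mathrm{pf}}/\underline C_{\mathrm{opt}}$ is at most $\min\{K,1/(1-\rho)\}$ and at least a universal multiple of this quantity.
3. For fixed $K$, the ratio $\underline C_{\mathrm{pf}}/\overline C_{\mathrm{opt}}$ tends to $K$ as $\rho\to1$.

*Proof.* See Appendix D. ∎

**Remark 2 (Interpretation of Theorem 3).** Under weak coupling, the best per-flow constant is within a factor $1/(1-\rho)$ of the optimum for every $K$. This supports the architecture of [1] in the regime for which it was proposed, although our weights differ from the fluid ones. As $\rho\to1$, the best per-flow policy gains nothing over own-queue control, while the optimal policy gains a factor $K$.

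The exact constant comes from (8). The eigenvalues of $M$ play the role of temperatures, and (8) says that heat does not flow from the cold modes to the hot one. As a result, a per-flow policy spends at least $K-1$ times as much excess power on the differences between queues as on their sum.

## IV. Performance Limits for Interference Networks

We return to the model of Section II-C, with Rayleigh fading on all links and no peak power constraint.

**Theorem 4 (Loss in Interference Networks).** Let $K\ge2$ and $0<\epsilon<1$. There are a finite cross gain $L$ and a rate vector $\lambda$ such that the network with $L_{kk}=1$ and $L_{kj}=L$ for $j\ne k$ satisfies Assumption 2 and has the following property. For all arrivals with means $\lambda$ that satisfy Assumption 1,

$$\underline C_{\mathrm{pf}}>(1-\epsilon)K\,\overline C_{\mathrm{opt}}.$$

Hence, for all sufficiently large $q$,

$$\Delta_{\mathrm{pf}}(q)\ge(1-\epsilon)K\,\Delta_{\mathrm{opt}}(q),\qquad \Delta_{\mathrm{pf}}(q)\ge\Delta_{\mathrm{opt}}\Big(\frac{q}{\sqrt{(1-\epsilon)K}}\Big).$$

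*Proof.* See Appendix E. ∎

**Remark 3 (Operating Regime).** The proof takes high, nearly equal rates and a large $L$. It also applies when at most one link may transmit in each slot, as in opportunistic TDMA. The threshold on $q$ depends on the network. The theorem identifies a limit of the architecture, and does not estimate the loss at moderate SNR or at short delays.

## V. Summary

We have bounded the large-delay performance of all policies built from convex per-flow value functions and an exact NUM step. When the diagonal Hessian entries are comparable, these policies gain at most $O(\log K)$ in excess power over own-queue control. In symmetric networks their price grows from $1$ at zero coupling to $K$ at full coupling, and the factor $K$ is approached in Rayleigh interference networks. In that regime, better fitting or learning of convex per-flow functions cannot close the gap, whereas two shared averages can.

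We do not know whether the logarithm in Theorem 1 is necessary. Weights with memory, nonmonotone weights and unequal backlog costs are not covered.

## Appendix A: Proof of Lemmas 1 and 2

We often drop the index $n$.

**Step 1 (A limit identity).** Consider processes
$$z(t+1)=z(t)+\xi(t)/D-u(t)/D^2.$$
The $\xi(t)$ are i.i.d., bounded and centered with covariance $\Sigma$, and $\xi(t)$ is independent of $(z(t),u(t))$. Take $t$ uniform below $T$, where $T/D^2\to\infty$. Suppose that $u(t)$ is uniformly integrable and that $(z(t),u(t))$ converges in law to $(z,u)$. Then

$$\mathbb E\big[\tfrac12\operatorname{tr}(\Sigma\nabla^2f(z))-u\cdot\nabla f(z)\big]=0\tag{12}$$

for every bounded $f$ with three bounded continuous derivatives.

Indeed, telescoping gives $D^2\,\mathbb E[f(z(t+1))-f(z(t))]=O(D^2/T)$. Split the increment at $z^\circ=z(t)-u(t)/D^2$ and multiply by $D^2$. The first part equals
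$$-\int_0^1u(t)\cdot\nabla f\big(z(t)-su(t)/D^2\big)\,ds.$$
The second has conditional mean $\frac12\operatorname{tr}(\Sigma\nabla^2f(z^\circ))+O(1/D)$. Passing to the limit gives (12).

**Step 2 (Compactness).** Let $P_0(u)=P(\lambda+u)-P(\lambda)-\mu\cdot u$. Convexity and Assumption 2 give $P_0(u)\ge c_0\min\{|u|^2,|u|\}$ for some $c_0>0$.

Since $q(\Omega)<\infty$, the mean $\mathbb E|Q(T)|$ is bounded along a sequence of horizons. By (1), the time average of $\mathbb E(r-\lambda)$ tends to zero along that sequence. We can therefore choose $T\ge D^3$ so that, at the random epoch,

$$\mathbb E\,P_0(r-\lambda)\le\delta(\Omega)+D^{-3},\qquad K^{-1}\sum_k\mathbb E\,Q_k\le q(\Omega)+1.$$

For $v_n=D(r-\lambda)$, it follows that $\mathbb E\min\{|v_n|^2,D|v_n|\}$ is bounded. So $v_n$ is uniformly integrable, and $x_n=Q/D$ is tight. Take a convergent subsequence. Fatou's lemma gives (5), and $(x,v)$ satisfies (12) with $\Sigma=I$.

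**Step 3 (Proof of (6)).** We use a theorem of Bogachev and Röckner [16], [17, Thm. 3.1.2]. Suppose that a random vector $z\in\mathbb R^d$ satisfies (12) with $\Sigma=I$ for all $f\in C_c^\infty$, and that $\mathbb E|u|^2<\infty$. Then $z$ has a density $p$ with $\sqrt p\in H^1(\mathbb R^d)$. Moreover, $s=-\nabla p/(2p)$ is the orthogonal projection of $\mathbb E[u\mid z]$ onto the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(p)$.

Apply this to the nonnegative scalar $\ell\cdot x$. Its density is $\varphi^2$ with $\varphi\in H_0^1(0,\infty)$ and $\int\varphi'^2\le\mathbb E(\ell\cdot v)^2$. The lowest Dirichlet eigenvalue of $-d^2/dz^2+\beta z$ on $(0,\infty)$ is $\alpha\beta^{2/3}$. Thus

$$\mathbb E(\ell\cdot v)^2+\beta\,\mathbb E\,\ell\cdot x\ge\alpha\beta^{2/3}\quad\text{for all }\beta>0.$$

Optimizing over $\beta$ gives (6).

**Step 4 (Per-flow structure).** By Step 3, each $x_k$ has a density, so $x_k>0$ almost surely. Hence, with probability tending to one, $r_k<Q_k$ for all $k$ and Definition 1 applies. By (3), $D(\eta-\mu)-Mv_n\to0$ in probability.

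The functions $w_{n,k}(s)=D\big(w_k(Ds)-\mu_k\big)$ are nondecreasing. With probability tending to one,

$$w_{n,k}\big(x_{n,k}-D^{-1/2}\big)\le D(\eta_k-\mu_k)\le w_{n,k}\big(x_{n,k}+D^{-1/2}\big).$$

By Helly's theorem, a subsequence of $w_{n,k}$ converges to a nondecreasing extended-valued function $\hat w_k$ at each of its continuity points. Since $x_k$ has a density, it is almost surely such a point. Therefore $(Mv)_k=\hat w_k(x_k)$, which completes Lemma 1.

**Step 5 (Proof of Lemma 2).** Now $v=Ny$ is a function of $x$. Apply the theorem of Step 3 to $x$, obtaining $p\in W^{1,1}$ and $s$. The marginal $p_k$ lies in $W^{1,1}(\mathbb R)$, so it is bounded, continuous and vanishes at infinity.

For $g\in C_c^\infty(\mathbb R)$, (12) and integration by parts give

$$\mathbb E[g(x_k)v_k]=-\frac12\int g\,p_k'=\mathbb E[g(x_k)s_k].\tag{13}$$

By density, this holds for all $g\in L^2(p_k)$. Another integration by parts gives (7).

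Put $b_k=v_k-N_{kk}y_k=\sum_{j\ne k}N_{kj}\hat w_j(x_j)$. We have three orthogonality relations:

- $\mathbb E[b\cdot s]=0$, because $b_k$ does not depend on $x_k$;
- $\mathbb E[(v-b)\cdot(v-s)]=0$, by (13);
- $\mathbb E[s\cdot(v-s)]=0$, because $s$ is a projection of $v$.

Using them in turn,
$$\mathbb E[v\cdot b]=\mathbb E[(v-s)\cdot b]=\mathbb E[(v-s)\cdot v]=\mathbb E|v-s|^2\ge0.$$
This is (8). ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

Scale the power so that $\max_kM_{kk}=1$. Then $\operatorname{tr}M=\nu K\ge1$. In this appendix, $C$ and $C'$ denote universal constants.

Assume that $\underline C_{\mathrm{pf}}<\infty$. Take per-flow policies with $q(\Omega_n)\le D_n\to\infty$ and $D_n^2\delta(\Omega_n)\to\kappa\underline C_{\mathrm{pf}}$, and let $(x,v)$ be their limit. Put
$$Z=\mathbb E\,v^TMv,\qquad \bar q=K^{-1}\sum_k\mathbb E\,x_k.$$
By (5), $Z\bar q^2\le2\kappa\underline C_{\mathrm{pf}}$, and by (6), $Z>0$. Multiplying $D_n$ by a constant leaves $Z\bar q^2$ unchanged, so we may assume

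$$Z=\operatorname{tr}M/32 .$$

It suffices to prove $\bar q\ge\nu/(C\sqrt{\log K})$, and we may assume $\bar q\le1$.

**Step 1 (An exchangeable pair).** Let $F=(M+I)^{-1}$ and define the linear filter

$$G(t+1)=(I-F/D^2)\,G(t)+(A(t)-\lambda)/D,\qquad G(0)=0.$$

Along a subsequence we obtain a joint limit $(x,v,G)$. By the central limit theorem, $G$ is centered Gaussian with covariance $\Gamma=(M+I)/2$. Note that $\Gamma_{kk}\le1$.

Fix $\vartheta\in(0,1)$. Independently for each $t$, let $A'(t)$ be a fresh copy of $A(t)$ with probability $\vartheta$, and equal to $A(t)$ otherwise. Run the same policy, with the same seed, and the same filter on $A'$. A further subsequence gives an exchangeable pair $(x,v,G)$, $(x',v',G')$. In particular, $y'=Mv'$ satisfies $y'_k=\hat w_k(x_k')$.

Write $\xi=A-\lambda$. Given $A$ and the seed, the vectors $A'(t)-\lambda$ are independent and bounded. Their means are $(1-\vartheta)\xi(t)$, and their covariances are $\vartheta I+\vartheta(1-\vartheta)\xi(t)\xi(t)^T$. By the law of large numbers, the conditional covariance of the primed filter tends in probability to $(2\vartheta-\vartheta^2)\Gamma$. Lindeberg's theorem, applied conditionally, now gives

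$$G'=(1-\vartheta)G+\sqrt{2\vartheta-\vartheta^2}\ \widetilde G,\tag{14}$$

where $\widetilde G\sim\mathcal N(0,\Gamma)$ is independent of $(x,v,G)$.

**Step 2 (Contraction).** The difference $d=x-x'$ satisfies (12) with $\Sigma=2\vartheta I$ and $u=v-v'$. Use
$$f(d)=R^2\big(1+d^TMd/R^2\big)^{1/2}.$$
This function has bounded derivatives, so it is admissible: apply (12) to $j\tanh(f/j)$ and let $j\to\infty$. Its Hessian is at most $M$. Each $d_k(y_k-y_k')$ is nonnegative, so monotone convergence as $R\to\infty$ gives

$$\sum_k\mathbb E[d_k(y_k-y'_k)]\le\vartheta\operatorname{tr}M.\tag{15}$$

**Step 3 (The weights respond weakly to the filter).** We claim that

$$\mathbb E[G\cdot y]\le\tfrac12\operatorname{tr}M.\tag{16}$$

Let $g_k$ be $\hat w_k$ clipped to $[-B,B]$, and put $a_k=\int p_k\,dg_k$. The sum $\sum_ka_k$ increases with $B$, and by (7) it tends to $2\,\mathbb E[y\cdot v]=2Z$. Hence $\sum_ka_k\le2Z$.

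Write $U=G_k-G_k'$ and $V=g_k(x_k)-g_k(x_k')$. Exchangeability and (14) give

$$\mathbb E[UV]=2\,\mathbb E[Ug_k(x_k)]=2\vartheta\,\mathbb E[G_kg_k(x_k)].$$

Distinguish the cases $|d_k|\ge2|U|$ and $|d_k|<2|U|$. Monotonicity gives

$$UV\le\tfrac12d_k(y_k-y_k')+|U|\big[g_k(x_k+2|U|)-g_k(x_k-2|U|)\big].\tag{17}$$

We estimate the last term as $\vartheta\to0$; the law of $(x,v,G)$ does not depend on $\vartheta$. The event $|G_k|>\vartheta^{-1/4}$ contributes $o(\vartheta)$, since $g_k$ is bounded and $G_k$ is Gaussian. Outside this event,
$$|U|\le Y:=\vartheta^{3/4}+\sqrt{2\vartheta}\,|\widetilde G_k|,$$
and $Y$ is independent of $x$. For a fixed $h>0$,

$$\mathbb E[g_k(x_k+h)-g_k(x_k-h)]=\int\Pr[|x_k-s|\le h]\,dg_k(s).$$

Because $p_k$ is bounded and continuous, this quantity divided by $2h$ is bounded and tends to $a_k$ as $h\to0$. By dominated convergence, the last term of (17) has mean at most
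$$4a_k\,\mathbb EY^2+o(\vartheta)\le8\vartheta a_k+o(\vartheta).$$

Sum (17) over $k$, use (15), divide by $2\vartheta$ and let $\vartheta\to0$. This gives

$$\sum_k\mathbb E[G_kg_k(x_k)]\le\tfrac14\operatorname{tr}M+8Z=\tfrac12\operatorname{tr}M.$$

Letting $B\to\infty$ proves (16).

**Step 4 (The queues must respond instead).** The pair $(x,G)$ satisfies (12) with drift $(v,FG)$ and the same noise in both blocks. Put

$$z=M^{1/2}x,\qquad \omega=(1+|z|^2/R^2)^{-1/2},\qquad \psi(z)=\omega z,\qquad \widehat G=MFG.$$

Use the test function $f=\psi(z)\cdot M^{1/2}G$. Its linear growth in $G$ is handled by truncation, since $G$ is Gaussian and $v\in L^2$. With $\psi'$ the Jacobian of $\psi$, we get

$$\mathbb E[\omega\,x\cdot\widehat G]=\mathbb E\Big[\operatorname{tr}(\psi'M)-(\psi'M^{1/2}v)\cdot M^{1/2}G+\tfrac12\sum_k\partial^2_{x_k}f\Big].\tag{18}$$

The eigenvalues of $\psi'$ are $\omega$ and $\omega^3$, so $\|I-\psi'\|\le\min\{1,2|z|/R\}$. The second derivative of $\psi$ has norm at most $C/R$. In addition,

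$$\mathbb E|z|\le K\bar q\le K,\qquad \mathbb E|M^{1/2}v|^2\le K,\qquad \big(\mathbb E|M^{1/2}G|^4\big)^{1/4}\le CK.$$

By Hölder's inequality, for $R\ge K$ the right side of (18) differs from $\operatorname{tr}M-\mathbb E[G\cdot y]$ by at most $CK^{7/4}R^{-1/4}$. Choose $R=C'K^7$ so that this error is at most $1/8$. Then (16) gives

$$\mathbb E[\omega\,x\cdot\widehat G]\ge\tfrac12\operatorname{tr}M-\tfrac18.\tag{19}$$

The covariance of $\widehat G$ is $MFM/2\preceq M/2$. So the event $\max_k\widehat G_k>\tau$ has probability at most $Ke^{-\tau^2}$. Outside it, $\omega\,x\cdot\widehat G\le\tau\sum_kx_k$, because $x\ge0$. On it, we use $|\omega\,x\cdot\widehat G|\le R\,|M^{1/2}FG|$ and $\mathbb E|M^{1/2}FG|^2\le K$. Thus

$$\mathbb E[\omega\,x\cdot\widehat G]\le\tau K\bar q+RKe^{-\tau^2/2}.$$

With $\tau=C\sqrt{\log K}$, the last term is at most $1/8$. Comparing with (19) and using $\operatorname{tr}M\ge1$ yields $\tau K\bar q\ge\operatorname{tr}M/4$. That is, $\bar q\ge\nu/(4\tau)$. ∎

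## Appendix C: Proof of Theorem 2 and the Upper Bound in Theorem 1

Here $D\to\infty$ and $B=D^{1/4}$. Implied constants may depend on everything except $D$.

**Step 1 (A barrier function).** Fix $\epsilon>0$. We construct a bounded interval $(l,l')$ with $l>0$, a number $B_0$, and an increasing, locally Lipschitz bijection $h:(l,l')\to\mathbb R$ such that

$$h'(z)\le\theta(h(z))+\alpha+\epsilon-z,\qquad \theta(h):=\frac{h^2}K+\Big(1-\frac1K\Big)\min\{h^2,B_0^2\}\le h^2.\tag{20}$$

Let $\varphi>0$ be the Dirichlet ground state of $-\varphi''+z\varphi=\alpha_R\varphi$ on $(0,R)$. Choose $R$ so large that $\alpha_R<\alpha+\epsilon/2$. The function $h=-\varphi'/\varphi$ satisfies $h'=h^2+\alpha_R-z$ and runs from $-\infty$ to $\infty$. At any zero of $h'$ we have $h''=-1$, and $h'\to\infty$ at both ends. Hence $h'>0$.

Replace the two parts where $|h|\ge B_0$ by solutions of $h'=h^2/K$. These blow up within distance $K/B_0$. Then shift the function to the right by $2K/B_0$. For large $B_0$, (20) holds.

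Let $h_D$ be $h$ clipped to $[-B,B]$, extended by $-B$ to the left of the interval and by $B$ to its right. Its Lipschitz constant is $O(B^2)$.

**Step 2 (Two drift estimates).** Consider a chain $x(t+1)=x(t)+\xi(t)/D-v(t)/D^2$, where $\xi=A-\lambda$ and $|v|=O(D)$. Let $z=\ell\cdot x$.

*Confinement.* Suppose that $\ell\cdot v\ge c_1B$ whenever $z\ge z_0$, with $c_1>0$. We use the exponential drift argument of [18]. For small $c_2>0$, the conditional mean of $e^{c_2B(z-z_0)}$ contracts by a factor $1-c_3B^2/D^2$ per step when $z\ge z_0$. When $z<z_0$, its next value is at most $2$. Any weak limit of the time-averaged laws from a fixed initial state therefore satisfies

$$\mathbb E\,e^{c_2B(z-z_0)}=O(D^2).\tag{21}$$

In each use below, (21) gives tightness, and we start the chain from a stationary law obtained in this way.

*Energy.* Let $g$ be nondecreasing and Lipschitz, with $|g|\le B$ and $g'\le\Theta$. Suppose that $0\le\Theta=O(B^2)$ and that $\Theta$ has Lipschitz constant $O(B^3)$. Suppose also that $|v|=O(B)$ outside an event whose probability decays faster than every power of $D$. Expand a primitive of $g$ to second order. Steps have size $O(1/D)$ and $B^3/D\to0$, so stationarity gives

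$$2\,\mathbb E[g(z)\,\ell\cdot v]\le|\ell|^2\,\mathbb E\,\Theta(z)+o(1).\tag{22}$$

For $g=h_D$, take $\Theta$ to be the right side of (20), with $h$ replaced by $h_D$ and the last $z$ clipped to $[0,l'+1]$. If $|\ell|=1$ and (21) holds with $z_0=l'$, then

$$2\,\mathbb E[h_D(z)\,\ell\cdot v]\le\mathbb E\,\theta(h_D(z))+\alpha+\epsilon-\mathbb Ez+o(1).\tag{23}$$

**Step 3 (A scalar controller).** Suppose that $|\ell|=1$ and $\ell\cdot v=h_D(z)$. Confinement holds at both ends of $(l,l')$, and (23) gives
$$\mathbb E\,h_D(z)^2\le\alpha+\epsilon-\mathbb Ez+o(1).$$
By Steps 1 and 3 of Appendix A, every limit law of $z$ has a density $p$ on $(l,l')$ with $p'=-2hp$. This determines the law. By (21), $\mathbb Ez$ converges to its mean $q_h>0$.Since $(\alpha+\epsilon-q)q^2\le4(\alpha+\epsilon)^3/27=:2\kappa_\epsilon$ for all $q\ge0$,

$$\limsup_D\mathbb E\,h_D(z)^2\le2\kappa_\epsilon/q_h^2.\tag{24}$$

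**Step 4 (Virtual and actual queues).** Let $X=D(x+\chi\mathbf 1)$ be a stationary virtual backlog, where $\chi\ge0$ is a constant. Its rates are $\hat r=\lambda+v/D$, with $|v|=O(B)$ and $\mathbb E|v|^2=O(1)$. Suppose that the first two moments of $(\hat r_k-X_k)^+$ decay faster than every power of $D$.

Start from $Q=X^+$ and serve $r_k=\min\{\hat r_k+D^{-3},Q_k\}$. The surplus $S_k=Q_k-X_k$ satisfies

$$S_k(t+1)=\max\{S_k(t)-D^{-3},\ \hat r_k(t)-X_k(t)\}.$$

Hence
$$\limsup_t\mathbb E\,S_k(t)\le\sum_{j\ge0}\mathbb E(\hat r_k-X_k-jD^{-3})^+=o(1).$$
Stationarity gives $\mathbb Ev=0$. By Assumption 2, the resulting policy has

$$q(\Omega)\le K^{-1}\sum_k\mathbb EX_k+o(1),\qquad D^2\delta(\Omega)\le\tfrac12\mathbb E\,v^TMv+o(1).\tag{25}$$

**Step 5 (Own-queue control).** Take $v_k=h_D(x_k)$ and $\chi=0$, with independent coordinates. Step 4 applies because of (21) and $l>0$. The $v_k$ are independent and centered, so $\mathbb E\,v^TMv=\sum_kM_{kk}\mathbb Ev_k^2$.

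The scale $D$ can be any large real number. Thus (24) and (25) give $\overline C_{\mathrm{own}}\le(\kappa_\epsilon/\kappa)\operatorname{tr}M$. Let $\epsilon\to0$.

**Step 6 (Pooled control).** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put $z=\mathbf 1\cdot x/\sqrt K$ and $\zeta=\Pi x$. For $a>0$, define
$$g(s)=\frac7a\tan\frac sa,\qquad |s|<\frac{\pi a}2.$$
Clip and extend $g$ as in Step 1, so that $g'\le g^2/7+7/a^2$. With $\mathbf g=(g(\zeta_k))_k$, set

$$v=h_D(z)\,\mathbf 1/\sqrt K+\Pi\mathbf g,\qquad \chi=2a.$$

Flow $k$ needs only $x_k$, the average of the $x_j$, and the average $\bar g$ of the $g(\zeta_j)$.

The scalar $z$ behaves as in Step 3. If $\zeta_k\ge\pi a/2$, then $g(\zeta_k)=B$ and some $g(\zeta_j)\le0$, so $(\Pi\mathbf g)_k\ge B/K$. The opposite side is symmetric. Thus (21) confines every $\zeta_k$ to $[-2a,2a]$ up to negligible tails.

On that event, $\sum_k\zeta_k=0$ implies that at least $K/3$ coordinates are at most $a$, and at least $K/3$ are at least $-a$. Since $g(a)\le11/a$,

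$$\tfrac K3\big((|\bar g|-11/a)^+\big)^2\le|\Pi\mathbf g|^2.$$

It follows that

$$|\mathbf g|^2=|\Pi\mathbf g|^2+K\bar g^2\le7|\Pi\mathbf g|^2+242K/a^2.$$

Apply (22) with $\ell$ equal to each column of $\Pi$, and sum. This gives
$$2\,\mathbb E|\Pi\mathbf g|^2\le\tfrac17\mathbb E|\mathbf g|^2+7K/a^2+o(1).$$
Therefore $\mathbb E|\Pi\mathbf g|^2\le42K/a^2+o(1)$.

Step 4 now applies. Put $q_1=q_h/\sqrt K$ and $q_2=2a$. The backlog per flow is at most $D(q_1+q_2+o(1))$. By (24) and Minkowski's inequality,

$$\big(\mathbb E\,v^TMv\big)^{1/2}\le\frac{b_1}{q_1}+\frac{b_2}{q_2}+o(1),\qquad b_1^2=2\kappa_\epsilon\frac{\mathbf 1^TM\mathbf 1}{K^2},\quad b_2^2=168Km_\perp.$$

The minimum over $q_2$ of $(q_1+q_2)(b_1/q_1+b_2/q_2)$ is $(\sqrt{b_1}+\sqrt{b_2})^2$. Hence
$$2\kappa\overline C_{\mathrm{opt}}\le\big(\sqrt{b_1}+\sqrt{b_2}\big)^4.$$
Let $\epsilon\to0$ and use $168/(2\kappa)<4^4$ to obtain (9). ∎

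## Appendix D: Proof of Theorem 3

Take $m=1$. The eigenvalues of $M$ are $m_1=1+(K-1)\rho$ along $\mathbf 1$ and $m_\perp=1-\rho$ on $\mathbf 1^\perp$.

**Step 1 (All policies).** Apply Lemma 1 with $D_n$ equal to the backlog bound, so that $\sum_k\mathbb Ex_k\le K$. Use (6) with the coordinate vectors, followed by Jensen's inequality, and then with $\mathbf 1/\sqrt K$. This gives

$$\mathbb E|v|^2\ge2\kappa K,\qquad \mathbb E(\mathbf 1\cdot v)^2\ge2\kappa.\tag{26}$$

Hence $\mathbb E\,v^TMv\ge2\kappa K_\rho$, which is the lower bound in (11). The upper bound follows from (9), because $m_1/K\le K_\rho$ and $Km_\perp\le K_\rho$.

**Step 2 (Lower bound for per-flow policies).** Split $\mathbb E\,v^TMv$ into
$$E_1=\frac{m_1}K\,\mathbb E(\mathbf 1\cdot v)^2,\qquad E_\perp=m_\perp\mathbb E|\Pi v|^2.$$
Inequality (8) reads

$$\frac{E_1}{m_1}+\frac{E_\perp}{m_\perp}\ge\frac1K\Big(\frac1{m_1}+\frac{K-1}{m_\perp}\Big)(E_1+E_\perp).$$

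For $\rho>0$ we have $m_1>m_\perp$, and this rearranges to

$$E_\perp\ge(K-1)E_1.\tag{27}$$

By (26), $\mathbb E\,v^TMv\ge KE_1\ge2\kappa m_1$. Together with Step 1, which also covers $\rho=0$, this proves the lower bound in (10).

Since $m_1+(K-1)m_\perp=K$, (27) also implies

$$\mathbb E|y|^2=m_1E_1+m_\perp E_\perp\le E_1+E_\perp=\mathbb E\,y^TNy.\tag{28}$$

This holds for every limit of per-flow policies, and is an identity when $\rho=0$.

**Step 3 (A matching per-flow policy).** Use the weights
$$w_k(Q_k)=\mu_k+h_D(Q_k/D)/D.$$
Let $\hat r$ solve (2), and serve $r=\min\{\hat r,Q\}$. Write $x^D=Q/D$ and $y^D_k=h_D(x_k^D)$. By (3),
$$D(\hat r-\lambda)=Ny^D+o(|y^D|)$$
uniformly over states.

The matrix $N$ has nonpositive off-diagonal entries and row sums $1/m_1$. So $y^D_k=\pm B$ implies $\pm(Ny^D)_k\ge B/m_1$. Truncation of $\hat r_k$ only strengthens the drift at the lower end. Thus (21) confines every coordinate at both ends of $(l,l')$, and truncation has negligible probability.

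The solutions of (2) have a closed graph near $(\mu,\lambda)$. Hence a limit of the time-averaged laws of $(Q,\hat r)$ is stationary for the same rule with randomized tie breaking. We use this stationary policy. Its excess power satisfies
$$D^2\delta=\tfrac12(1+o(1))Z_D+o(1),\qquad Z_D=\mathbb E\,(y^D)^TNy^D.$$

Sum (23) over the coordinates. Since $N\succeq I/K$, the resulting inequality shows first that $Z_D$ is bounded, and then that

$$Z_D+\sum_k\mathbb Ex^D_k\le K(\alpha+\epsilon)+\Big(1-\frac1K\Big)\sum_k\mathbb E\min\{(y_k^D)^2,B_0^2\}-\mathbb E\,(y^D)^T\Big(N-\frac IK\Big)y^D+o(1).$$

Pass to the limit of Lemma 1, along which $y^D$ converges in law to $y$. Use bounded convergence for the sum on the right and Fatou's lemma for the nonnegative quadratic form. The upper limit of the right side is then at most

$$K(\alpha+\epsilon)+\mathbb E|y|^2-\mathbb E\,y^TNy\le K(\alpha+\epsilon),$$

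by (28). As in (24), it follows that $\limsup q(\Omega)^2\delta(\Omega)\le K\kappa_\epsilon$ along this subsequence. Also $q(\Omega)\to\infty$, because $l>0$. Letting $\epsilon\to0$ gives $\underline C_{\mathrm{pf}}\le K$.

**Step 4 (Consequences).** The two terms in the maximum in (10) add to $K+1$, which gives item 1. Item 2 follows from (10), (11) and

$$\max\{1,K(1-\rho)\}\le K_\rho\le2\max\{1,K(1-\rho)\}.$$

As $\rho\to1$, (9) and (11) give $\overline C_{\mathrm{opt}}\to1$, while (10) gives $\underline C_{\mathrm{pf}}\to K$. This is item 3. ∎

## Appendix E: Proof of Theorem 4

**Step 1 (A bound that survives perturbation).** For positive definite $M$, let $\Lambda(M)$ be the infimum of $\operatorname{tr}(MS)$ over positive semidefinite $S$ with

$$\operatorname{tr}S\ge\sum_k(M^{-1})_{kk}(MS)_{kk},\qquad \mathbf 1^TS\mathbf 1\ge1.$$

Neither (8) nor (26) uses symmetry. Taking $S=\mathbb E[vv^T]/(2\kappa)$ therefore shows that $\underline C_{\mathrm{pf}}\ge\Lambda(M)$ in every network.

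The function $\Lambda$ is lower semicontinuous, because the constraints are closed and a bound on $\operatorname{tr}(MS)$ bounds $S$. For $M$ as in Theorem 3 with $\rho>0$, the calculation leading to (27) gives $\Lambda(M)\ge m(1+(K-1)\rho)$.

The right side of (9) is continuous in $M$. So for each $\rho$ close enough to $1$, the inequality $\underline C_{\mathrm{pf}}>(1-\epsilon)K\overline C_{\mathrm{opt}}$ holds for all Hessians in a neighborhood of that $M$. It remains to realize such a Hessian.

**Step 2 (One active link per slot).** Write $\gamma_k=|H_{kk}|^2$. A link with weight $\eta$ and gain $\gamma$ that transmits alone contributes

$$\phi(\eta,\gamma)=\eta\,(R-1+e^{-R}),\qquad R=\log^+(\eta\gamma).$$

With at most one active link, the value of the NUM problem is

$$\Phi_\infty(\eta)=\mathbb E\max_k\phi(\eta_k,\gamma_k)=\int_0^\infty\Big(1-\prod_kW(t,\eta_k)\Big)dt.$$

Here $W(t,\eta)=1-e^{-\gamma}$, where $\gamma>1/\eta$ solves $\phi(\eta,\gamma)=t$. Implicit differentiation gives

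$$\frac{\partial\gamma}{\partial\eta}=-\frac\gamma\eta\,\frac R{1-e^{-R}},\qquad \frac{\partial t}{\partial\gamma}=\frac\eta\gamma(1-e^{-R}).$$

The function $R/(1-e^{-R})$ is smooth on $[0,\infty)$, with bounded derivative. Hence the first two $\eta$-derivatives of $W$ are bounded near $t=0$ and decay faster than exponentially in $t$, locally uniformly in $\eta>0$. So $\Phi_\infty$ is $C^2$.

Let $N$ be its Hessian at $\eta_0\mathbf 1$, where $\eta_0>1$. Differentiating under the integral,

$$-N_{12}=\frac1{\eta_0}\int_{1/\eta_0}^\infty(1-e^{-\gamma})^{K-2}e^{-2\gamma}\frac{\gamma R^2}{1-e^{-R}}\,d\gamma\ \ge\ \frac{c_K\log^2\eta_0}{\eta_0}.$$

Here $c_K>0$ is obtained by restricting the integral to $\gamma\ge1$.

On the diagonal, $\Phi_\infty(\eta_0\mathbf 1)=\mathbb E\,\phi(\eta_0,\max_k\gamma_k)$. The eigenvalue of $N$ along $\mathbf 1$ is therefore

$$n_1=\frac{\Pr[\eta_0\max_k\gamma_k>1]}{K\eta_0}\in\Big(0,\frac1{K\eta_0}\Big].$$

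The other eigenvalue is $n_1-KN_{12}$. So $N^{-1}$ has the form in Theorem 3, and $\rho\to1$ as $\eta_0\to\infty$. Fix $\eta_0$ large enough for Step 1.

**Step 3 (Strong interference).** Orthogonal transmission is known to be optimal under strong crosstalk [19]. We need the following version. Suppose that $L|H_{kj}|^2\ge\gamma_j$ for all $j\ne k$. Given $\mathsf p\neq0$, put
$$J=\sum_j\gamma_j\mathsf p_j,\qquad \tau_k=\gamma_k\mathsf p_k/J.$$
Concavity of the logarithm gives

$$R_k\le\log(1+J)-\log\big(1+(1-\tau_k)J\big)\le\tau_k\log(1+J).$$

The last expression is the rate obtained when link $k$ transmits alone, for a fraction $\tau_k$ of the time, at power $\mathsf p_k/\tau_k$. On this event, the maximum in (4) therefore equals $\max_k\phi(\eta_k,\gamma_k)$ for every $\eta>0$.

**Step 4 (Finite cross gains).** The complementary event $\mathcal E_L$ does not depend on $\eta$, and its probability tends to zero as $L\to\infty$. Writing $\Phi_L$ for (4), we have

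$$\Phi_L=\Phi_\infty+\Psi_L-\widetilde\Psi_L,$$

where $\Psi_L$ and $\widetilde\Psi_L$ are the contributions of $\mathcal E_L$ to $\Phi_L$ and $\Phi_\infty$. Both are convex and nonnegative. Both are at most $\mathbb E[\sum_k\phi(\eta_k,\gamma_k);\mathcal E_L]$, so they tend to zero locally uniformly.

By Alexandrov's theorem [20], a convex function has a second order expansion almost everywhere. Its pointwise Hessian is the density of the absolutely continuous part of its positive semidefinite distributional Hessian. Thus, for smooth $f\ge0$ with compact support in the open orthant,

$$\int f\operatorname{tr}\nabla^2\Psi_L\le\int\Psi_L\operatorname{tr}\nabla^2f\longrightarrow0,$$

and likewise for $\widetilde\Psi_L$. The pointwise Hessians of both functions therefore tend to zero locally in $L^1$. We can choose points $\eta_L\to\eta_0\mathbf 1$ at which $\Phi_L$ has a second order expansion, with Hessians $N_L\to N$.

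For large $L$, the matrix $N_L$ is positive definite, and $\lambda=\nabla\Phi_L(\eta_L)$ is close to the positive vector $\nabla\Phi_\infty(\eta_0\mathbf 1)$. In the open orthant, $P$ is the convex conjugate of $\Phi_L$. So it satisfies Assumption 2 at $\lambda$, with $\mu=\eta_L$ and $M=N_L^{-1}$. Step 1 now gives the first claim of the theorem. The other two follow from the definitions of $\underline C_{\mathrm{pf}}$ and $\overline C_{\mathrm{opt}}$. ∎

## References

[1] F. Zhang, Y. Cui, V. K. N. Lau, and A. Liu, "Distributed stochastic optimization for weakly coupled systems with applications to wireless communications," arXiv:1606.07606, 2016.

[2] Y. Cui, V. K. N. Lau, R. Wang, H. Huang, and S. Zhang, "A survey on delay-aware resource control for wireless systems: Large deviation theory, stochastic Lyapunov drift, and distributed stochastic learning," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

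[3] W. Chen, D. Huang, A. A. Kulkarni, J. Unnikrishnan, Q. Zhu, P. Mehta, S. Meyn, and A. Wierman, "Approximate dynamic programming using fluid and diffusion approximations with applications to power management," in *Proc. IEEE CDC*, 2009; extended version, arXiv:1307.1759.

[4] W. Wang, F. Zhang, and V. K. N. Lau, "Dynamic power control for delay-aware device-to-device communications," arXiv:1504.01826, 2015.

[5] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

[6] A. L. Stolyar, "MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic," *Ann. Appl. Probab.*, vol. 14, no. 1, 2004.

[7] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

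[8] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[9] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, no. 9, 2007.

[10] Y. Liu, V. Y. F. Tan, and Y. Xu, "Finite-time minimax bounds and an optimal Lyapunov policy in queueing control," preprint, 2025.

[11] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," arXiv:2301.02901, 2023.

[12] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, vol. 125, no. 2, 2015.

[13] C. Stein, *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[14] U. Seifert, "Stochastic thermodynamics, fluctuation theorems and molecular machines," *Rep. Prog. Phys.*, vol. 75, 126001, 2012.

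[15] R. T. Rockafellar, "Second-order convex analysis," *J. Nonlinear Convex Anal.*, vol. 1, 2000.

[16] V. I. Bogachev and M. Röckner, "Regularity of invariant measures on finite and infinite dimensional spaces and applications," *J. Funct. Anal.*, vol. 133, 1995.

[17] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society, 2015.

[18] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.

[19] S. Hayashi and Z.-Q. Luo, "Spectrum management for interference-limited multiuser communication systems," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, 2009.

[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
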